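\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=black,linkcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Accepted Iterates of Stochastic Adaptive Regularization with Cubics:\\
A Divergent Example and a Sharp Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scheinberg and Xie proved that stochastic adaptive regularization with cubics (SARC) computes an $\eps$-stationary trial point in $O(\eps^{-3/2})$ iterations with high probability, under function noise of order $\eps^{3/2}$. The method may reject that point. We show that the result does not extend to the points it accepts. In a three-dimensional example that meets every hypothesis of their first-order theorem, with overwhelming probability no iterate is ever $\eps$-stationary and the objective values tend to $+\infty$. The example uses adversarial oracles, Krylov steps, a noise allowance slightly above the true noise level, and a fixed update factor $\gamma$ close to one.

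For bounded function noise, we determine up to constant factors the largest allowance that guarantees a stationary iterate for every $\gamma\in[\frac12,1)$. For first-order SARC with an allowance within $\eps^2$ of the noise level, it is of order $\eps^{13/8}$. If such a tight allowance is instead a small multiple of $\eps^{3/2}$ and the models are minimized globally, the worst-case expected time to a stationary iterate is $\eps^{-\Theta(1/(1-\gamma))}$ for fixed $\gamma$. This lower bound holds on convex quadratics, for both first- and second-order SARC. An allowance of the same order that is at least twice the noise level restores the $O(\eps^{-3/2})$ bound.
\end{abstract}

\section{Introduction}

Consider the problem
\[
\min_{x\in\R^m}\phi(x)
\]
for a smooth objective that need not be convex.

\begin{assumption}\label{ass:smooth}
The function $\phi$ is of class $C^2$. Its gradient and Hessian are Lipschitz with constants $L>0$ and $L_H>0$, and the starting point satisfies $\phi(x_0)-\inf\phi\le\Delta<\infty$.
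\end{assumption}

A point $x$ is $\eps$-stationary, or simply \emph{stationary}, if $\norm{\nabla\phi(x)}\le\eps$. The SARC methods of Scheinberg and Xie \cite{SX23} search for such a point with three inexact oracles. We use these oracles in the following form.

\medskip
{\bf Zeroth-order oracle.} At $x$ it returns $f(x)$ with $|f(x)-\phi(x)|\le\eps_f$. This is the bounded case of the sub-exponential oracle of \cite{SX23}.

\medskip
{\bf First- and second-order oracles.} At $x$, given the regularization parameter $\sigma$, they return a vector $g$ and a symmetric matrix $H$. Conditionally on the past,
\[
\P\bigl(\norm{g-\nabla\phi(x)}\le\kappa_g\mu_\sigma\bigr)\ge1-\delta_1,\qquad
\P\bigl(\norm{H-\nabla^2\phi(x)}\le\kappa_H\sqrt{\mu_\sigma}\bigr)\ge1-\delta_2,
\]
where $\kappa_g,\kappa_H>0$ and $p:=1-\delta_1-\delta_2>\frac12$. As in \cite{SX23}, the two failures need not be independent. The requested accuracy is
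\[
\mu_\sigma=\mu/\sigma\quad(\sigma\le1),\qquad \mu_\sigma=\mu/\sigma^{\nu}\quad(\sigma\ge1),\qquad \nu\in\{0,1,2\}.
\]
First-order SARC has $\nu=1$ and second-order SARC has $\nu=2$. The case $\nu=0$ describes derivative errors that cannot be reduced below a fixed level.

\medskip
From the iterate $x_k$, SARC forms a trial point $x_k^+$ and accepts or rejects it by comparing function estimates. The comparison is relaxed by a \emph{noise allowance} $\eps_f'\ge\eps_f$. We call $u=\eps_f'-\eps_f$ the \emph{margin}. The parameter $\sigma$ is multiplied by a factor $\gamma<1$ after an acceptance and divided by $\gamma$ after a rejection. There are two natural stopping times:
\[
T_\eps=\min\{k:\norm{\nabla\phi(x_k^+)}\le\eps\}+1,\qquad
\tau_\eps=\min\{k:\norm{\nabla\phi(x_k)}\le\eps\}.
\]
Theorem 3 of \cite{SX23} gives $T_\eps=O(\eps^{-3/2})$ with exponential tails, provided $\mu$ and $\eps_f'$ are at most small multiples of $\eps$ and $\eps^{3/2}$. The authors point out that the stationary trial point can be rejected, and they attribute this to the way cubic methods are analyzed. This paper asks what can be said about $\tau_\eps$.

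\medskip\noindent\textbf{Related work.}
With exact information, cubic regularization reaches a stationary iterate in $O(\eps^{-3/2})$ iterations \cite{NP06,CGT11b}. Expected bounds of this order are known for random models with exact function values \cite{CS18,BG22}. Curtis and Scheinberg \cite[Section 5.4]{CuS20} identified the choice of stopping time as the main difficulty in a fully stochastic analysis.

For step search \cite{JSX24} and trust-region methods \cite{CBS24}, the guarantees concern the iterates; see also \cite{SX25}. These methods need $O(\eps^{-2})$ iterations, tolerate irreducible gradient errors of order $\eps$, and reach accuracy of order $\eps_f^{1/2}$. With bounded noise they require no margin. The smaller iteration count and the better accuracy $\eps_f^{2/3}$ obtained in \cite{SX23} both refer to $T_\eps$. We know of no earlier bound on $\tau_\eps$ for SARC with noisy function values.

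The closest precedent for our examples is the numerical study of adversarial noise in \cite{CBS24}. Our first example also uses the well-known \emph{hard case}, in which a Krylov method misses negative curvature orthogonal to the gradient \cite{CGT11a,CD18}. Relaxing an acceptance test by a fixed factor more than the noise requires is a feature of the trust-region method of Sun and Nocedal \cite{SN23}.

\medskip\noindent\textbf{Our contributions.}
We take $\mu$ proportional to $\eps$, $\eps_f'\le\eps^{3/2}$ and $\gamma\ge\frac12$. Steps minimize the model over a subspace containing the gradient estimate. The behavior of $\tau_\eps$ is then governed by
\begin{equation}\label{eq:R}
\Lambda=\Bigl(\frac{\eps^{3/2}}{u+\eps^2}\Bigr)^{2/(3\nu+1)},\qquad
R=\frac{\eps_f'\sqrt\Lambda}{\eps^{3/2}}.
\end{equation}
\begin{enumerate}
\item If $R$ exceeds a constant and $\delta_1,\delta_2>0$, SARC with Krylov steps can have $\tau_\eps=\infty$ and $\phi(x_k)\to+\infty$ when $\gamma$ is close enough to one and $\Delta\eps^{-3/2}$ is large enough (Theorem~\ref{thm:never}). This happens under all the hypotheses of \cite[Theorem 3]{SX23}, with $\gamma$ and $\Delta$ independent of $\eps$, and with probability $1-\exp(-\Omega(\eps^{-3/2}))$ (Corollary~\ref{cor:source}).
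\item If $R$ is below a constant, $\tau_\eps$ satisfies a polynomial bound with exponential tails (Theorem~\ref{thm:upper}). The threshold is therefore sharp up to constants. For first-order SARC with $u\le\eps^2$, the accuracy guaranteed for the iterates, uniformly in $\gamma$, has order $\eps_f^{8/13}$. For $\nu=0$ it has order $\eps_f^{1/2}$, as for step search.
\item If the models are minimized globally and $\eps_f'$ is at most a small multiple of $\eps^{3/2}$, then $\E\tau_\eps$ is finite (Theorem~\ref{thm:exact}). With $u\le\eps^2$ it can still be superpolynomial in $1/\eps$ for the values of $\gamma$ required by the sample complexity theorem of \cite{SX23}. This occurs on a convex quadratic with exact Hessians, for both versions of SARC (Theorem~\ref{thm:quad}).
\end{enumerate}

The mechanism is as follows. Close to a stationary point, an accurate model can give a step that is rejected even when $\sigma$ is of order $\Lambda$. Repeated rejections raise $\sigma$ to that level. Accurate steps taken elsewhere then gain as little as $\eps^{3/2}/\sqrt\Lambda$, while corrupted steps may lose $\eps_f'$. The number $R$ is the ratio of these two amounts.

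These results concern the iterates of SARC under worst-case oracles. They are not lower bounds for all algorithms, and we do not claim that they occur with independent minibatches.

\medskip\noindent\textbf{Paper structure.}
Section~\ref{sec:upper} states the method and proves the bound for small $R$. Section~\ref{sec:never} constructs the divergent example. Section~\ref{sec:exact} treats globally minimized models.

\section{The Iterates of SARC}\label{sec:upper}

The parameters are $\theta,\eta,\gamma\in(0,1)$, $\sigma_0\ge\sigma_{\min}>0$ and $\mu,\eps_f'>0$.

\medskip\noindent\textbf{Algorithm 1 (SARC \cite{SX23}).} For $k=0,1,\dots$:
\begin{enumerate}
\item Query the derivative oracles at $(x_k,\sigma_k)$ and form
$m_k(s)=g_k^Ts+\frac12s^TH_ks+\frac{\sigma_k}3\norm s^3$.
Choose $s_k$ that minimizes $m_k$ over a subspace containing $g_k$ and satisfies
$\norm{\nabla m_k(s_k)}\le\eta\min\{1,\norm{s_k}\}\norm{g_k}$.
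\item Put $x_k^+=x_k+s_k$ and $P_k=-m_k(s_k)$. The iteration is \emph{successful} if
\begin{equation}\label{eq:test}
f(x_k)-f(x_k^+)+2\eps_f'\ge\theta P_k.
\end{equation}
\item After a success, set $x_{k+1}=x_k^+$ and $\sigma_{k+1}=\max\{\gamma\sigma_k,\sigma_{\min}\}$. Otherwise set $x_{k+1}=x_k$ and $\sigma_{k+1}=\sigma_k/\gamma$.
\end{enumerate}

Minimality on the line through $s_k$ gives $s_k^TH_ks_k+\sigma_k\norm{s_k}^3=-g_k^Ts_k\ge0$. So these steps satisfy the first-order step conditions of \cite{SX23}, and
\begin{equation}\label{eq:P}
P_k=\tfrac12s_k^TH_ks_k+\tfrac23\sigma_k\norm{s_k}^3\ge\tfrac16\sigma_k\norm{s_k}^3.
\end{equation}
Second-order SARC also requires $\norm{s_k}$ to be at least a fixed multiple of $-\lambda_{\min}(H_k)/\sigma_k$. This holds automatically when $H_k\succeq0$.

The \emph{exact step} minimizes $m_k$ over $\R^m$. The \emph{Krylov step} minimizes it over $\operatorname{span}\{g_k,H_kg_k,H_k^2g_k,\dots\}$, as the Lanczos method does when run to completion. Both have $\nabla m_k(s_k)=0$. By \cite[Theorem 3.1]{CGT11a}, $s$ is a global minimizer if and only if
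\begin{equation}\label{eq:opt}
(H_k+\sigma_k\norm sI)s=-g_k,\qquad H_k+\sigma_k\norm sI\succeq0,
\end{equation}
and it is unique if this matrix is positive definite. In that case $s$ lies in the Krylov space, so the two steps coincide.

\begin{assumption}\label{ass:par}
Let $\kappa=2\kappa_g+\kappa_H+L+L_H$. We have $0<\eps\le1$, $\frac12\le\gamma<1$, $\eps_f\le\eps_f'\le\eps^{3/2}$ and $\mu=\mu_0\eps$, where
\[
0<\mu_0\le\frac{(1-\eta)(1-\theta)\min\{1,\sigma_{\min}\}}{50(1+\kappa)}.
\]
\end{assumption}

Assumption~\ref{ass:par} is in force throughout. It implies that, for $\sigma\ge\sigma_{\min}$,
\begin{equation}\label{eq:small}
\mu_\sigma\le1,\qquad \kappa\mu_\sigma\le\frac{(1-\eta)(1-\theta)\eps}{50},\qquad
\kappa_g\mu_\sigma\le\frac\eps{100},\qquad \frac14\le\Lambda\le\frac1\eps.
\end{equation}
We regard $L,L_H,\kappa_g,\kappa_H,\theta,\eta,\sigma_{\min},\sigma_0,\delta_1,\delta_2,\mu_0,\nu$ as fixed. The letters $c,C$ denote positive constants that depend only on these quantities and may change from line to line. In particular, they do not depend on $\eps,\eps_f,\eps_f',\gamma,\Delta$ or $m$. When discussing one iteration we drop the index $k$ and write $t=\norm s$.

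\subsection{Deterministic Properties of Algorithm 1}

In this section $\phi$ satisfies Assumption~\ref{ass:smooth}.

\begin{definition}[True iteration]
An iteration is \textbf{true} if both derivative estimates meet their accuracy requirements. We write $I_k$ for the indicator that iteration $k$ is true.
\end{definition}

The first lemma adapts Lemmas 2 and 3 of \cite{SX23}. Part (b) keeps track of the margin.

\begin{lemma}[Step length and rejections on true iterations]\label{lem:true}
On a true iteration the following hold.
\begin{itemize}
\item[(a)] If $x^+$ is not stationary, then $(\kappa+\sigma)t^2\ge\frac34(1-\eta)\eps$.
\item[(b)] If $\sigma\ge3\kappa$ and the iteration is unsuccessful, then $(1-\theta)P+2u<(\kappa\mu_\sigma)^{3/2}\sigma^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Taylor's theorem and the bound on $\nabla m(s)$ give
\[
\norm{\nabla\phi(x^+)}\le\kappa_g\mu_\sigma+\kappa_H\sqrt{\mu_\sigma}\,t+(\tfrac12L_H+\sigma)t^2+\eta\min\{1,t\}\norm g.
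\]
We have $\norm g\le\kappa_g\mu_\sigma+Lt+\norm{\nabla\phi(x^+)}$ and $2\sqrt{\mu_\sigma}\,t\le\mu_\sigma+t^2$. Hence
$(1-\eta)\norm{\nabla\phi(x^+)}\le\kappa\mu_\sigma+(\kappa+\sigma)t^2$, and (a) follows from \eqref{eq:small}.

For $\sigma\ge3\kappa$, Taylor's theorem also gives
\[
\phi(x)-\phi(x^+)\ge P+\tfrac13\sigma t^3-\kappa_g\mu_\sigma t-\tfrac12\kappa_H\sqrt{\mu_\sigma}\,t^2-\tfrac16L_Ht^3
\ge P+\tfrac14\sigma t^3-\tfrac12\kappa\mu_\sigma t.
\]
If \eqref{eq:test} fails, then $\phi(x)-\phi(x^+)+2u<\theta P$. Therefore
\[
0\le(1-\theta)P+2u<\tfrac12\kappa\mu_\sigma t-\tfrac14\sigma t^3.
\]
This forces $t^2<2\kappa\mu_\sigma/\sigma$, which yields (b).
\end{proof}

\begin{lemma}[Success at nonstationary iterates]\label{lem:success}
There is a constant $C_1$ such that $\hat\sigma:=C_1\Lambda$ is at least $\max\{\sigma_0,12\kappa,2\}$, and every true iteration with $\norm{\nabla\phi(x)}>\eps$ and $\sigma\ge\hat\sigma/2$ is successful.
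\end{lemma}

\begin{proof}
The first requirement holds for large $C_1$ because $\Lambda\ge\frac14$. Consider a true, unsuccessful iteration at a nonstationary iterate with $\sigma\ge\max\{3\kappa,1\}$. Here $\norm g\ge\eps/2$ and $\norm H\le\kappa$. Let $\alpha=\min\{\eps/(4\kappa),\frac12\sqrt{\eps/\sigma}\}$. Comparing $s$ with $-\alpha g/\norm g$ gives
\[
P\ge\alpha\bigl(\tfrac12\eps-\tfrac12\kappa\alpha-\tfrac13\sigma\alpha^2\bigr)\ge\tfrac14\alpha\eps.
\]
If $\alpha=\frac12\sqrt{\eps/\sigma}$, Lemma~\ref{lem:true}(b) gives $(1-\theta)\eps^{3/2}/8<(\kappa\mu_\sigma)^{3/2}$, contrary to \eqref{eq:small}. So $\alpha=\eps/(4\kappa)$, and the same lemma gives
\[
\frac{(1-\theta)\eps^2}{16\kappa}+2u<(\kappa\mu_0\eps)^{3/2}\sigma^{-(3\nu+1)/2}.
\]
Thus $\sigma<C\Lambda$, and it suffices to take $C_1\ge2C$.
\end{proof}

\subsection{Stochastic Properties of Algorithm 1}

Given the past, each iteration is true with probability at least $p$. We write the counting argument of \cite{CS18,JSX24} in terms of a potential. For a reference level $\sigma_*\ge\sigma_0$, put
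\[
h=\frac{c_1\eps^{3/2}}{\sqrt{\sigma_*}},\qquad
V_k=\phi(x_k)-\inf\phi+h\,\bigl|\log_{1/\gamma}(\sigma_k/\sigma_*)\bigr|\ge0.
\]

\begin{definition}[Exceptional iteration]
A true iteration is \textbf{exceptional} if it is unsuccessful with $\sigma_k\ge\sigma_*/2$, or successful with $x_{k+1}$ stationary.
\end{definition}

\begin{lemma}[Change of the potential]\label{lem:pot}
For a small enough constant $c_1$, every iteration satisfies
\[
V_{k+1}-V_k\le-h(2I_k-1)+4\eps_f'+2h\cdot\mathbf 1\{k\text{ is exceptional}\}.
\]
\end{lemma}

\begin{proof}
A successful iteration increases $\phi$ by at most $4\eps_f'-\theta P_k$, and the logarithm always changes by at most one. This covers all false and all exceptional iterations.

Consider a true iteration that is not exceptional. If it is unsuccessful, then $\sigma_k<\sigma_*/2$, and the absolute value of the logarithm falls by one because $\gamma\ge\frac12$. It also falls by one after a success with $\sigma_k\ge2\sigma_*$. The remaining case is a success with $\sigma_k<2\sigma_*$ and a nonstationary trial point. Lemma~\ref{lem:true}(a), \eqref{eq:P} and $\kappa+\sigma_k\le(1+\kappa/\sigma_{\min})\sigma_k$ then give $\theta P_k\ge c\,\eps^{3/2}\sigma_k^{-1/2}\ge2h$.
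\end{proof}

\subsection{High-Probability Iteration Complexity below the Threshold}

\begin{theorem}\label{thm:upper}
There are constants $c,C$ such that, under Assumptions~\ref{ass:smooth} and~\ref{ass:par}, if $R\le c$, then
\[
\P(\tau_\eps>n)\le\exp\Bigl(-\frac{(2p-1)^2}8\,n\Bigr)
\quad\text{for all integers}\quad
n\ge C\Bigl(\frac{\Delta\sqrt\Lambda}{\eps^{3/2}}+\frac{\log(2+\Lambda)}{1-\gamma}\Bigr).
\]
\end{theorem}

\begin{proof}
Take $\sigma_*=\hat\sigma$. For suitable $c$ and $C$ we have $4\eps_f'\le(2p-1)h/4$ and $V_0\le(2p-1)hn/4$. If $\tau_\eps>n$, none of the first $n$ iterations is exceptional, by Lemma~\ref{lem:success}. Summing Lemma~\ref{lem:pot} and using $V_n\ge0$ gives $\sum_{k<n}I_k\le pn-(2p-1)n/4$. The Azuma--Hoeffding inequality bounds the probability of this event.
\end{proof}

\begin{remark}\label{rem:upper}
\begin{enumerate}
\item Let $\nu\ge1$, $\eps_f'=r\eps^{3/2}$ and $\eps_f\le\eps_f'/2$. Then $R\le2r^{3/4}$ and $\Lambda\le\sqrt{2/r}$. For a small constant $r$, the theorem gives $\tau_\eps=O(\Delta\eps^{-3/2}+1/(1-\gamma))$. With this margin, the rate of \cite{SX23} holds for the iterates.
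\item If $u\le\eps^2$, then $R$ has the order of $\eps_f'/\eps^{3/2+1/(6\nu+2)}$. The exponent is $2$, $\frac{13}8$ and $\frac{11}7$ for $\nu=0$, $1$ and $2$. We show below that the condition on $R$ is sharp. We do not claim that the factor $\sqrt\Lambda$ in the iteration bound is sharp.
\end{enumerate}
\end{remark}

\section{Divergence of First-Order SARC}\label{sec:never}

Both of our examples have the form
\begin{equation}\label{eq:form}
\phi(x)=\tfrac12Lv^2+\psi(y,w),\qquad x=(v,y,w)\in\R^3,
\end{equation}
with a $\sigma_{\min}$-Lipschitz Hessian. Both use the zeroth-order oracle
\begin{equation}\label{eq:noise}
f(x)=\begin{cases}\phi(x)+\eps_f&\text{if $x$ is stationary,}\\ \phi(x)-\eps_f&\text{otherwise.}\end{cases}
\end{equation}
At a nonstationary iterate, the test \eqref{eq:test} becomes
\begin{equation}\label{eq:test2}
\phi(x^+)-\phi(x)+\theta P\le
\begin{cases}2u&\text{if $x^+$ is stationary,}\\2\eps_f'&\text{otherwise.}\end{cases}
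\end{equation}
Write $b=\kappa_g\mu_\sigma\le\eps/100$ for the permitted gradient error, and $e_v,e_y,e_w$ for the coordinate vectors. If $H=\nabla^2\phi(x)$, $g=\nabla\phi(x)+\xi$ and $\nabla m(s)=0$, Taylor's theorem gives
\begin{equation}\label{eq:grad}
\norm{\nabla\phi(x^+)+\xi+\sigma ts}\le\tfrac12\sigma t^2.
\end{equation}

\subsection{Deterministic Properties of the Example}

We first show that true iterations can be unsuccessful up to the level in Lemma~\ref{lem:success}.

\begin{lemma}[Stalling]\label{lem:stall}
There is a constant $c_2\le\min\{1,L^2/32\}$ with the following property. Let $\phi$ be as in \eqref{eq:form}, with $\psi$ nondecreasing in $y$. Let $x$ be a point with $v=2\eps/L$, $\nabla\psi=0$ and $\partial_{yy}\psi=\partial_{yw}\psi=0$. Suppose that $\max\{1,\sigma\}\le c_2\Lambda$ and that the oracles return
\begin{equation}\label{eq:stall}
g=\nabla\phi(x)-be_y,\qquad H=\nabla^2\phi(x).
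\end{equation}
Then the iteration is true, the Krylov step gives a stationary trial point, and this point is rejected.
\end{lemma}

\begin{proof}
The errors are within the tolerances, so the iteration is true. Here $g=2\eps e_v-be_y$, and the Krylov space is spanned by $e_v$ and $e_y$. Thus
\[
s_v=-\frac{2\eps}{L+\sigma t},\qquad s_y=\frac b{\sigma t}>0,\qquad s_w=0.
\]
Since $\sigma\eps\le c_2$ and $\sigma s_y^2\le b$, we get $\sigma t^2\le4\sigma\eps^2/L^2+b\le\eps/4$. By \eqref{eq:grad}, $\norm{\nabla\phi(x^+)}\le b+\frac32\sigma t^2<\eps$.

The step does not decrease $\psi$, so $\phi(x)-\phi(x^+)\le2\eps^2/L$. Minimizing the model along $e_y$ gives $P\ge\frac23b^{3/2}\sigma^{-1/2}$. This bound decreases with $\sigma$, so evaluating it at $c_2\Lambda$ gives
\[
P\ge\tfrac23(\kappa_g\mu_0)^{3/2}c_2^{-(3\nu+1)/2}(u+\eps^2).
\]
For small $c_2$ we have $\theta P>2u+2\eps^2/L$, and \eqref{eq:test2} fails.
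\end{proof}

\noindent\textbf{The objective.}
Assume $\delta:=\min\{\delta_1,\delta_2\}>0$. With constants $K_1,K\ge1$ chosen below, put
\[
r=\frac{\eps_f'}{\eps^{3/2}},\qquad \Sigma=\frac K{r^2}=\frac{K\Lambda}{R^2},\qquad
\omega=32\sqrt{\Sigma\eps},\qquad \ell=K_1\omega.
\]
Note that $\omega\ell\ge4\eps$. Define
\begin{equation}\label{eq:psi}
\psi(y,w)=4\eps y+\Bigl(1-\cos\frac w\ell\Bigr)\Bigl(\omega\ell^2-2\eps\ell\sin\frac y\ell\Bigr).
\end{equation}
This function is unbounded below. We analyze it as it stands and truncate it in the proof of Theorem~\ref{thm:never}. The truncation replaces the term $4\eps y$ by
\begin{equation}\label{eq:trunc}
4\eps\Bigl(-D+\ell\,\chi\Bigl(\frac{y+D}\ell\Bigr)\Bigr),
\end{equation}
where $D>0$ and $\chi$ is a fixed smooth nondecreasing function with $\chi(z)=z$ for $z\ge0$ and $\chi(z)=-1$ for $z\le-2$.

With or without truncation, $\norm{\nabla^i\psi}\le A\omega\ell^{2-i}$ for $i=1,2,3$, where $A\ge1$ is an absolute constant. We choose the constants in the following order.
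\begin{itemize}
\item Take $K_1=\max\{1,A/L_H,A/\sigma_{\min}\}$. The Hessian is then $\min\{L_H,\sigma_{\min}\}$-Lipschitz.
\item Take $K\ge\max\{1,2\sigma_0\}$ as large as Lemma~\ref{lem:moves} requires.
\item Assume that $R$ exceeds a constant large enough that $2\Sigma\le c_2\Lambda$ and $A\omega\le L$. This is possible because $\Sigma\eps\le K/R^2$. The gradient is then $L$-Lipschitz, and $\Sigma\eps\le1$.
\end{itemize}

Differentiation gives
\[
\partial_y\psi=4\eps-2\eps\Bigl(1-\cos\frac w\ell\Bigr)\cos\frac y\ell\ge0,\qquad
\partial_{ww}\psi=\Bigl(\omega-\frac{2\eps}\ell\sin\frac y\ell\Bigr)\cos\frac w\ell.
\]
If $\partial_y\psi\le\eps$, then $\cos(w/\ell)\le-\frac12$. Hence
\begin{equation}\label{eq:saddle}
\lambda_{\min}(\nabla^2\phi(x))\le-\omega/4\quad\text{at every stationary point }x.
\end{equation}
A \emph{trap} is a point with $v=2\eps/L$, $y\in2\pi\ell\Z$ and $w\in\pi\ell+2\pi\ell\Z$. Every trap is a point of the kind described in Lemma~\ref{lem:stall}. The \emph{valley} is the set where $w\in2\pi\ell\Z$. In the valley $\nabla\psi=(4\eps,0)$, and $\nabla^2\psi$ is diagonal with $\partial_{yy}\psi=0<\partial_{ww}\psi$. The method starts at the trap $x_0=(2\eps/L,0,\pi\ell)$.

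\medskip\noindent\textbf{The derivative oracles.}
If $x$ is a trap and $\sigma\le\Sigma$, the oracles return \eqref{eq:stall}. We call such an iteration a \emph{stall}. Every other iteration is a \emph{move}. A move is
\begin{itemize}
\item \emph{climbing} if $\sigma>\Sigma/2$ and $x$ is in the valley;
\item \emph{outbound} if $\sigma>\Sigma/2$ and $x$ is not in the valley;
\item \emph{inbound} if $\sigma\le\Sigma/2$.
\end{itemize}
At each move the two oracles share a fresh coin.

With probability $1-\delta$ the move is \emph{honest}: $H=\nabla^2\phi(x)$ and $g=\nabla\phi(x)+\xi$. We take $\xi=0$, unless $\lambda_{\min}(H)<0$ and $\nabla\phi(x)$ is orthogonal to the corresponding eigenspace. In that case $\xi$ is a vector of norm $b$ in this eigenspace.

With probability $\delta$ the move is \emph{forged}: the oracles choose $s\ne0$ and return $H=0$ and $g=-\sigma\norm ss$. By \eqref{eq:opt}, the method takes the step $s$. Put
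\[
d_1=\frac{12}\delta\sqrt{\frac\eps\Sigma},\qquad d_2=\frac{4\eps d_1}{A\omega\ell}\le d_1.
\]
The forged step resets $v$ to $2\eps/L$. It changes $(y,w)$ as follows.
\begin{itemize}
\item A climbing move increases $y$ by $d_1$.
\item An outbound move goes a distance $d_2$ toward the nearest part of the valley.
\item An inbound move goes a distance $d_2$ toward a nearest trap.
\end{itemize}
In the last two cases the step stops at its destination if that is closer than $d_2$. The law of each answer depends only on $(x,\sigma)$, and only forged moves can violate the accuracy requirements.

\begin{lemma}[Every move is accepted and avoids stationary points]\label{lem:moves}
Let $K$ be a large enough constant, and run Algorithm 1 with Krylov steps. In every realization, each iterate is nonstationary and has $0\le v\le2\eps/L$ and $\sigma\le2\Sigma$. All stalls are unsuccessful and all moves are successful. A move lowers $y$ by at most $4\ell$. A climbing move stays in the valley and lowers $y$ by at most $\delta d_1/4$.
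\end{lemma}

\begin{proof}
We use induction on the iteration. A stall is unsuccessful by Lemma~\ref{lem:stall} and leaves $\sigma\le\Sigma/\gamma\le2\Sigma$.

\emph{Honest moves.} Let $s$ be a global minimizer of the model. We claim that $H+\sigma tI\succ0$. If $H\succeq0$, this holds because $g\ne0$ forces $t>0$. Otherwise, a singular $H+\sigma tI$ would by \eqref{eq:opt} make $g$ orthogonal to the lowest eigenspace, which the choice of $\xi$ excludes. So $s$ is also the Krylov step.

Suppose that $x^+$ is stationary. Then \eqref{eq:grad} gives $\sigma t^2\le2(\eps+b)\le4\eps$, and so
\[
\lambda_{\min}(\nabla^2\phi(x^+))\ge-\sigma t-\sigma_{\min}t\ge-4\sqrt{\sigma\eps}>-8\sqrt{\Sigma\eps}=-\omega/4.
\]
This contradicts \eqref{eq:saddle}. Hence $x^+$ is not stationary, and \eqref{eq:grad} gives $\sigma t^2>\frac23(\eps-b)\ge6b$. It follows that
\[
\phi(x)-\phi(x^+)\ge P+\tfrac13\sigma t^3-\tfrac16\sigma_{\min}t^3-bt\ge P,
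\]
so the move is successful.

Since $\xi$ is orthogonal to $e_v$, we have $s_v=-Lv/(L+\sigma t)$, and $v$ stays in its range. Next, $\sigma t^3=-g^Ts-s^THs$ and $\norm g\le2A\omega\ell$ give $\sigma_{\min}t^2\le A\omega(2\ell+t)$. As $A\omega\le\sigma_{\min}\ell$, this implies $t\le2\ell$.

For a climbing move, $\xi=0$, $s_w=0$ and $\sigma t|s_y|=4\eps$. Therefore $|s_y|\le2\sqrt{\eps/\sigma}\le3\sqrt{\eps/\Sigma}=\delta d_1/4$.

\emph{Forged moves.} The trial point has $\partial_v\phi=2\eps$, so it is not stationary. By the choice of $d_2$, the value of $\psi$ rises by at most $4\eps d_1$ in all three cases. Using $P=\frac23\sigma t^3$ and $\Sigma\eps\le1$, we get
\[
\phi(x^+)-\phi(x)+\theta P\le\frac{2\eps^2}L+4\eps d_1+\frac43\Sigma\Bigl(\frac{2\eps}L+d_1\Bigr)^3
\le C\frac{\eps^{3/2}}{\sqrt\Sigma}=\frac{C\eps_f'}{\sqrt K},
\]
where $C$ does not depend on $K$. So \eqref{eq:test2} holds for large $K$. A forged move lowers $y$ only if it is inbound, and then by at most $\pi\ell$.
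\end{proof}

\subsection{Stochastic Properties of the Example}

A sequence of stalls ends as soon as $\sigma>\Sigma$, so there are infinitely many moves. Let $Y_n$ be the value of $y$ after $n$ moves. The constants $c_r,C_r$ may depend on $r$ as well as on the fixed parameters.

\begin{lemma}[Upward drift]\label{lem:drift}
There is $\gamma_r\in[\frac12,1)$, depending only on $r$ and the fixed parameters, such that for all $\gamma\in[\gamma_r,1)$ and $n\ge1$,
\[
\P(Y_n<\delta d_1n/4)\le C_re^{-c_rn}.
\]
\end{lemma}

\begin{proof}
Put
\[
k_0=\Bigl\lceil\frac{5\ell}{d_2}\Bigr\rceil,\qquad
\beta=\frac{\delta d_1}{4(d_1+4\ell)},\qquad
M=\frac{\log2}{\log(1/\gamma)}.
\]
Each of $\ell,d_1,d_2$ is $\sqrt\eps$ times a quantity that depends only on $r$ and the fixed parameters. So $k_0$ and $\beta$ depend only on these. Choose $\gamma_r$ so that $M\ge8k_0/(\beta\delta^{k_0})$ for $\gamma\ge\gamma_r$.

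Among the first $n$ moves, let $F_n$ count the forged moves and $B_n$ the moves that are not climbing. Lemma~\ref{lem:moves} gives
\[
Y_n\ge d_1(F_n-B_n)-\tfrac14\delta d_1n-4\ell B_n.
\]
The right side is at least $\delta d_1n/4$ if $F_n\ge3\delta n/4$ and $B_n\le\beta n$. By Hoeffding's inequality, the first condition fails with probability at most $e^{-\delta^2n/8}$. It remains to bound $\P(B_n>\beta n)$.

Call a maximal run of inbound moves, or of outbound moves, a \emph{transfer}; stalls are ignored in forming runs. An inbound transfer ends only at a trap, where stalls raise $\sigma$ above $\Sigma$. The same happens at $x_0$. At least $M$ moves must then occur before the next inbound move. A climbing move is never followed by an outbound move, so every outbound transfer after the first follows an inbound one. Hence the first $n$ moves meet at most $2n/M+1$ transfers.

Cut each transfer, from its start, into groups of $k_0$ moves, allowing the final group to be shorter. In the $(y,w)$-plane, the destination of a transfer is always within distance $\sqrt2\pi\ell\le5\ell$. So $k_0$ consecutive forged moves end the transfer. Given the past, each group is therefore final with probability at least $\delta^{k_0}$.

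Let $q=\lfloor\beta n/k_0\rfloor$. If $B_n>\beta n$, the first $q$ groups all begin within the first $n$ moves, and at most $2n/M+1$ of them are final. For $n\ge C_r$ this number is at most $\delta^{k_0}q/2$. By the Azuma--Hoeffding inequality, this event has probability at most $\exp(-\delta^{2k_0}q/2)$. Smaller $n$ are covered by enlarging $C_r$.
\end{proof}

\subsection{High-Probability Divergence above the Threshold}

\begin{theorem}\label{thm:never}
Let Assumption~\ref{ass:par} hold with $\delta_1,\delta_2>0$, and let $r=\eps_f'/\eps^{3/2}$. There is a constant $C$ such that the following holds whenever $R\ge C$, $\gamma\in[\gamma_r,1)$ and $\Delta\ge C_r\eps^{3/2}$. There are a function on $\R^3$ satisfying Assumption~\ref{ass:smooth} and valid oracles for which Algorithm 1 with Krylov steps has $T_\eps=1$ and
\[
\P\bigl(\tau_\eps=\infty\ \text{ and }\ \phi(x_k)\to+\infty\bigr)\ge1-C_r\exp\bigl(-c_r\Delta\eps^{-3/2}\bigr).
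\]
\end{theorem}

\begin{proof}
Apply the truncation \eqref{eq:trunc} with $D=\Delta/(8\eps)$. Keep the derivative oracles for $y>-D$, make them exact elsewhere, and use \eqref{eq:noise} everywhere. The product in \eqref{eq:psi} is nonnegative, so
\[
\phi(x_0)-\inf\phi\le\frac{2\eps^2}L+2\omega\ell^2+4\eps(D+\ell)\le\Delta
\]
when $\Delta\ge C_r\eps^{3/2}$. The first iteration is a stall, which gives $T_\eps=1$.

Run the truncated and untruncated examples with the same coins. In the untruncated run, Lemma~\ref{lem:moves} gives $Y_n\ge-D/2$ for $n\le D/(8\ell)$. Note that $D/(8\ell)=c_r\Delta\eps^{-3/2}$. By Lemma~\ref{lem:drift} and a union bound, with the stated probability $Y_n\ge\delta d_1n/4$ for all larger $n$.

On this event every iterate has $y>-D$. So does every trial point, because stalls have $s_y>0$. The two runs therefore coincide. No iterate is stationary, by Lemma~\ref{lem:moves}, and after $n$ moves $\phi\ge4\eps Y_n\to+\infty$.
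\end{proof}

\begin{corollary}[Divergence under the hypotheses of Scheinberg and Xie]\label{cor:source}
Consider first-order SARC with Krylov steps, $\delta_1,\delta_2>0$ and $\mu_0$ as in Assumption~\ref{ass:par}. Fix $\Delta>0$ and a sufficiently small $r>0$. There is $\zeta\in(0,1)$ such that the following holds for every $\gamma\in[\gamma_r,1)$ and all sufficiently small $\eps$. With $\eps_f'=r\eps^{3/2}$ and $\eps_f=(1-\zeta)\eps_f'$, there is an instance satisfying Assumptions 1 and 2 of \cite{SX23} on which $\tau_\eps=\infty$ and $\phi(x_k)\to+\infty$ with probability $1-\exp(-\Omega(\eps^{-3/2}))$.
\end{corollary}

\begin{proof}
Here $R=r(\zeta r+\sqrt\eps)^{-1/4}$. This exceeds the constant in Theorem~\ref{thm:never} when $\zeta$ and $\eps$ are small. It remains to check Assumption 2 of \cite{SX23}.

Part (a) asks for $u>0$, which holds. For part (b), the error in \eqref{eq:noise} has constant absolute value. It satisfies the tail condition \cite[(1)]{SX23} for every $\lambda>0$ and $a\ge\eps_f$, and its centered absolute value is zero. The sub-exponential parameter in \cite[(2)]{SX23} can thus be taken arbitrarily small, and part (b) reduces to $\delta_1+\delta_2<\frac12$. Part (c) asks that $(1+\kappa/\sigma_{\min})\mu<(1-\eta)\eps$ and that $r$ be below a constant. The first condition follows from our bound on $\mu_0$.
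\end{proof}

\begin{remark}
\begin{enumerate}
\item Theorems~\ref{thm:upper} and~\ref{thm:never} locate the threshold up to constants when $\delta_1,\delta_2>0$. For $R\le c$, a stationary iterate is reached almost surely for every $\gamma\in[\frac12,1)$ and every instance. For $R\ge C$, this fails for some $\gamma$ and some instance.
\item The corollary does not depend on the iterates being barely nonstationary. Applying Theorem~\ref{thm:never} with any fixed multiple of $\eps$ as the tolerance keeps all gradient norms above that multiple. The constants $\zeta$ and $\gamma_r$ then depend on the multiple.
\item The value $\gamma_r$ from our proof is very close to one, and it depends on $\eps$ if $r$ does. We leave open how far it can be reduced. The stalls violate the extra step condition of second-order SARC, so Theorem~\ref{thm:never} does not cover that method.
\end{enumerate}
\end{remark}

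\section{First- and Second-Order SARC with Exact Steps}\label{sec:exact}

At a trap, the oracles above decide whether the solver sees the negative curvature. Exact steps remove that choice. We show that they prevent $\tau_\eps=\infty$, but still allow delays whose exponent grows like $1/(1-\gamma)$.

\subsection{A Lower Bound on Convex Quadratics}

\begin{theorem}\label{thm:quad}
Let Assumption~\ref{ass:par} hold. There is a constant $c$ such that the following is true for every integer $j\ge1$ with $(j\gamma^{-j})^3\le cR$. There are a convex quadratic on $\R^3$, satisfying Assumption~\ref{ass:smooth} with $\Delta=2\eps^2/L$, and valid oracles with exact Hessians, for which Algorithm 1 with exact steps has $T_\eps=1$ and
\[
\P(\tau_\eps\le n)\le n(1-\delta_1)^j\qquad\text{for all }n\ge1.
\]
These steps are also the Krylov steps, and they are admissible for second-order SARC.
\end{theorem}

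\begin{proof}
For this proof set
\[
B=\gamma^{-j},\qquad \Sigma=\frac{c_2\Lambda}B,\qquad
W=4j\sqrt{\frac{B\eps}\Sigma}=4jB\sqrt{\frac\eps{c_2\Lambda}},\qquad
\phi(v,y,w)=\frac L2v^2+\frac{2\eps}Ww^2.
\]
For $c\le1$ we have $B\le R$. Since $\Lambda\ge R^2$ and $R\ge1/c$, it follows that $\Sigma\ge c_2R\ge\max\{1,\sigma_0\}$ when $c$ is small. Also $4\eps/W\le\sqrt{c_2}\le L$. The Hessian is positive semidefinite, which gives the last assertion of the theorem.

Let $\mathcal T$ be the line $\{v=2\eps/L,\ w=0\}$, and start at a point of $\mathcal T$. Use the function oracle \eqref{eq:noise}. The \emph{default} gradient is that of \eqref{eq:stall} on $\mathcal T$, and is exact elsewhere. Each iteration has a fresh coin that shows heads with probability $1-\delta_1$. The oracle returns the default, except in two cases after tails:
\begin{itemize}
\item if $\sigma>\Sigma$, it forges a step to $(2\eps/L,\,y+W,\,W)$;
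\item if $\sigma\le\Sigma$ and $x\notin\mathcal T$, it forges a step to $(2\eps/L,\,y+W,\,0)$.
\end{itemize}
To forge the step $s$ it returns $g=-(\nabla^2\phi+\sigma\norm sI)s$; see \eqref{eq:opt}.

Suppose that $0\le v\le2\eps/L$, $0\le w\le W$ and $\sigma\le\Sigma B=c_2\Lambda$. A forged step from a nonstationary iterate leads to a nonstationary point. By \eqref{eq:P} and $\Lambda\eps\le1$,
\[
\phi(x^+)-\phi(x)+\theta P\le C\bigl(\eps^2+\eps W+\Lambda(\eps^3+W^3)\bigr)
\le C(jB)^3\frac{\eps^{3/2}}{\sqrt\Lambda}=C(jB)^3\frac{\eps_f'}R.
\]
For small $c$, the step is accepted by \eqref{eq:test2}.

Now suppose that the first $n$ coins contain no $j$ consecutive heads. We follow the first $n$ iterations.

On $\mathcal T$ the method stalls, by Lemma~\ref{lem:stall}, until $\sigma$ first exceeds $\Sigma$. At that time $\sigma\le\Sigma/\gamma$. At most $j-1$ further stalls occur before tails, so $\sigma\le\Sigma B$ throughout. The next tails sends the iterate to $w=W$ and leaves $\sigma>\gamma\Sigma$.

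At most $j-1$ heads follow, each with $\sigma>\Sigma/B$ and exact derivatives. Each of these steps shrinks $v$ and $w$ toward zero. Since $\sigma s_w^2\le\partial_w\phi\le4\eps$, each lowers $w$ by at most $\sqrt{4\eps B/\Sigma}=W/(2j)$. Thus $w\ge W/2$ and $\partial_w\phi\ge2\eps$ at all these points. The steps are accepted, because $\phi(x)-\phi(x^+)\ge P$.

The next tails either resets $w$ to $W$ and leaves $\sigma>\gamma\Sigma$, or returns the iterate to $\mathcal T$ with $\sigma\le\Sigma$. Both situations were treated above. By induction, none of $x_0,\dots,x_n$ is stationary. The probability of $j$ consecutive heads among $n$ coins is at most $n(1-\delta_1)^j$.
\end{proof}

\subsection{Expected Iteration Complexity with Exact Steps}

\begin{lemma}[A rejection is followed by a stationary trial point]\label{lem:next}
Let Assumption~\ref{ass:smooth} hold and use exact steps. Suppose that iteration $k$ is true and unsuccessful, with $\sigma_k\ge6\kappa$. If iteration $k+1$ is true, then $x_{k+1}^+$ is stationary.
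\end{lemma}

\begin{proof}
Write $\sigma=\sigma_{k+1}\in[\sigma_k,2\sigma_k]$, $t=\norm{s_{k+1}}$ and $\bar\mu=\mu_{\sigma_k}\ge\mu_\sigma$. The two models are built at the same point, and $s_k$ minimizes $m_k$ globally. Hence
\[
\tfrac16\sigma t^3\le-m_{k+1}(s_{k+1})\le-m_k(s_{k+1})+2\kappa_g\bar\mu t+\kappa_H\sqrt{\bar\mu}\,t^2
\le P_k+\kappa\bar\mu t+\tfrac12\kappa t^3.
\]
Since $\sigma\ge6\kappa$, either $\sigma t^2\le24\kappa\bar\mu$ or $\sigma t^3\le24P_k$. In the second case, Lemma~\ref{lem:true}(b) gives $(\sigma t^2)^{3/2}\le24\sqrt2(\kappa\bar\mu)^{3/2}/(1-\theta)$. In both cases, \eqref{eq:small} gives
\[
\sigma t^2\le\frac{24\kappa\bar\mu}{1-\theta}\le\tfrac12(1-\eta)\eps.
\]
So $(\kappa+\sigma)t^2<\frac34(1-\eta)\eps$, and the trial point is stationary by Lemma~\ref{lem:true}(a).
\end{proof}

\begin{theorem}\label{thm:exact}
There are constants $c,C$ such that, under Assumptions~\ref{ass:smooth} and~\ref{ass:par}, if $\eps_f'\le c\,\eps^{3/2}$, then Algorithm 1 with exact steps satisfies
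\[
\E\tau_\eps\le C\Bigl(\Delta\eps^{-3/2}+(2+\Lambda)^{C/(1-\gamma)}\Bigr).
\]
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:pot} with $\sigma_*=\max\{\sigma_0,12\kappa\}$. Let $N$ count the true, unsuccessful iterations $k<\tau_\eps$ with $\sigma_k\ge\sigma_*/2$. Put $J=1+\lceil\log_{1/\gamma}(\hat\sigma/\sigma_*)\rceil$.

Suppose that one such iteration is followed by $J$ true iterations. By Lemma~\ref{lem:success}, at least one of these is successful. By Lemma~\ref{lem:next}, the first successful one produces a stationary iterate.

Start a block of $J+1$ iterations at the first iteration counted by $N$. After it ends, start another at the next such iteration, and so on. Given the past, each block reaches a stationary iterate with probability at least $p^J$. Therefore
\[
\E N\le(J+1)p^{-J}\le4^J\le(2+\Lambda)^{C/(1-\gamma)}.
\]
At most $N+1$ iterations before $\tau_\eps$ are exceptional. Sum Lemma~\ref{lem:pot} over $k<\min\{n,\tau_\eps\}$ and take expectations. The event $\{k<\tau_\eps\}$ is determined before iteration $k$, so
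\[
\bigl((2p-1)h-4\eps_f'\bigr)\,\E\min\{n,\tau_\eps\}\le V_0+2h(\E N+1).
\]
For small $c$, the coefficient on the left is at least $(2p-1)h/2$. Also $V_0/h\le C\Delta\eps^{-3/2}+C/(1-\gamma)$. Letting $n\to\infty$ completes the proof.
\end{proof}

\begin{remark}
Let $\delta_1>0$ and let $\Delta>0$ be fixed.
\begin{enumerate}
\item Suppose that $u\le\eps^2$ and that $\eps_f'$ is a small fixed multiple of $\eps^{3/2}$. Then $R$ has order $\eps^{-1/(6\nu+2)}$. For fixed $\gamma$, Theorem~\ref{thm:quad} allows $j=(1-o(1))\log R/(3\log(1/\gamma))$ as $\eps\to0$. Together with Theorem~\ref{thm:exact}, this shows that the worst-case value of $\E\tau_\eps$ with exact steps is $\eps^{-\Theta(1/(1-\gamma))}$.
\item For a horizon of order $\eps^{-3/2}$, the sample complexity bound \cite[Theorem 7]{SX23} requires $1-\gamma=O(1/\log(1/\eps))$. For such $\gamma$, and $R$ at least a fixed positive power of $1/\eps$, Theorem~\ref{thm:quad} allows $j$ of order $\log^2(1/\eps)$. Then $\tau_\eps\ge\exp(\Omega(\log^2(1/\eps)))$ with probability tending to one. So the noise exponents $2$, $\frac{13}8$ and $\frac{11}7$ of Remark~\ref{rem:upper} cannot be lowered, even for exact steps on convex quadratics.
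\item A second-order stationary point is in particular stationary, so the lower bounds also apply to the first second-order stationary iterate. Our upper bounds concern first-order stationarity only.
\end{enumerate}
\end{remark}

\end{document}
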